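# A (1 + ln 2) Hardness Bound for Lower-Bounded k-Median with Centers at the Clients, and a Matching Parameterized Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lower-bounded $k$-median, at most $k$ facilities are opened and each must serve at least $B$ clients. The algorithm of Guo, Huang, and Zhang reduces this problem to aggregated instances, in which clients and facilities occupy the same locations and the budget $k$ plays no role. We show that these instances cannot be approximated within $1+\ln 2-\epsilon$ in polynomial time unless P = NP, even if every location holds $B-1$ or $B$ clients. We also determine the parameterized approximability of the problem when a facility may be opened at every client. A randomized algorithm achieves ratio $1+\ln 2+\epsilon$ in time $f(k,\epsilon)N^{O(1)}$, where $N$ is the input size. Under randomized Gap-ETH, ratio $1+\ln 2-\epsilon$ is impossible in time $f(k)N^{o(k)}$. Ordinary $k$-median has a parameterized $1.546$-approximation when the facilities are the clients, and $1+\ln 2\approx1.693$. Under this hypothesis, lower bounds therefore make that problem strictly harder.

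**Keywords:** Hardness of approximation · $k$-median · Parameterized algorithm

## 1 Introduction

The $k$-median problem asks for at most $k$ facilities from a set $F$ that minimize the total distance from a set $C$ of clients. For general $F$, it is NP-hard to approximate within $1+2/e-\epsilon$ [7,10,12], and a recent preprint gives a matching algorithm [16]. The classical case $F=C$ behaves differently. Anand and Lee [2] gave a $1.546$-approximation for it in fixed-parameter tractable (FPT) time with parameter $k$. The known hardness factors for this case are $1+1/e$ and, against polynomial time under the Unique Games Conjecture, $1.416$ [2].

Applications in network design and anonymization [3,18] also require every cluster to be large.

**Definition 1 (lower-bounded $k$-median).** *An instance consists of clients $C$ and facilities $F$ in a metric space, where several may share a location, and positive integers $k$ and $B\le|C|$. A solution opens a set $S\subseteq F$ with $|S|\le k$ and chooses a map $\sigma:C\to S$, at cost $\sum_{j\in C}d(j,\sigma(j))$. It is $\beta$-covered if $|\sigma^{-1}(i)|\ge\beta B$ for every $i\in S$, and feasible if it is $1$-covered.*

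We write OPT for the least cost of a feasible solution and $N$ for the input size.

Guo, Huang, and Zhang [11] presented a $(516+\epsilon)$-approximation that builds on work on lower-bounded facility location [1,18]. They compute a $\beta$-covered solution, move every client to its facility, and discard the unopened facilities. The resulting instance, which they call $I^2$, has the following form.

**Definition 2 (aggregated instance).** *An instance is $\beta$-aggregated if the facilities have distinct locations, every client is located at a facility, every facility has at least $\beta B$ clients at its location, and $k\ge|F|$.*

They report ratio $6(1+\sqrt2)$ for these instances when $\beta=2/3$. Hardness of $k$-median says nothing about how far this ratio can be reduced, because an aggregated instance has cost zero once the lower bound is dropped.

In FPT time, Bera *et al.* [4] obtained ratio $3.736$ for lower-bounded $k$-median. Goyal *et al.* [9] obtained $3+\epsilon$ in general and $2+\epsilon$ when $C\subseteq F$. For $C\subseteq F$, we know of no earlier hardness factor beyond those inherited from $k$-median.

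### 1.1 Our Results

Our first result shows that aggregated instances remain hard when no location lacks more than one client.

**Theorem 1.** *Fix $\beta<1$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm has ratio $1+\ln2-\epsilon$ on $\beta$-aggregated instances, even if every location holds $B-1$ or $B$ clients.*

The second result covers FPT algorithms and bi-criteria algorithms. Let
$$h(\beta)=\beta\left(1+\ln\frac2\beta\right),\qquad\text{so that } h(1)=1+\ln 2.$$

**Theorem 2.** *Fix $\beta\in[2/e,1]$ and $\epsilon>0$. Consider the task of finding a $\beta$-covered solution of cost at most $(h(\beta)-\epsilon)\mathrm{OPT}$ on instances with $F=C$. This task has no polynomial-time algorithm unless P = NP. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it has no randomized algorithm with running time $f(k)N^{o(k)}$, for any function $f$.*

For $\beta=1$, the parameterized bound is tight.

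**Theorem 3.** *For every $\epsilon>0$, there is a randomized algorithm with running time $f(k,\epsilon)N^{O(1)}$ that returns a feasible solution on every instance with $C\subseteq F$. With probability at least $2/3$, its cost is at most $(1+\ln2+\epsilon)\mathrm{OPT}$.*

Under randomized Gap-ETH, the FPT threshold for $F=C$ is thus exactly $1+\ln 2$. It lies strictly above the ratio achievable without lower bounds [2], and strictly below the hardness factor $1+2/e$ for general $F$ [5,17]. Since $h(0.82)>1.55$, the first separation persists when clusters may fall 18% short of $B$.

Theorem 1 also limits the analysis in [11]. Theorems 3 and 4 of that paper turn a first phase of ratio $\rho$ and an $\alpha_2$-approximation for $I^2$ into the guarantee $2\alpha_2(1+\rho)+\rho$. Unless P = NP, polynomial-time subroutines have $\rho\ge1+2/e$ and $\alpha_2\ge1+\ln2$, so this guarantee always exceeds $10.99$. This limit concerns the formula only. We do not improve the hardness factor $1+2/e$ for general $F$, and we do not know whether Theorem 3 has a polynomial-time analogue.

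The constant arises as follows. Take a set system with $n$ elements that can be covered by $k$ sets, and put $B=n/k$. In the incidence metric of Guha and Khuller [10], an element is at distance 1 from the sets containing it, 2 from other elements, and 3 from the remaining sets. Without lower bounds, all uncovered elements can go to a single open element at distance 2. With lower bounds, $pk$ open sets must receive $pn$ clients. An efficient algorithm can only guarantee that they cover about $(1-e^{-p})n$ elements, so their other clients come from distance 3. The average cost is
$$(1-e^{-p})+3(p-1+e^{-p})+2(1-p)=p+2e^{-p},$$
which is smallest at $p=\ln2$.

For aggregated instances, we run the exchange of clients and facilities from [11,18] backwards, so that choosing a set means closing its facility. The algorithm follows the same calculation. For each cluster, it opens a facility sampled from a linear program with probability $\ln 2$, and a point near the optimal center otherwise.

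### 1.2 Other Related Work

An aggregated instance is also an instance of lower-bounded facility location with zero opening costs. The only earlier hardness factor we know for that problem is the $1.463$ of uncapacitated facility location (see [14]). Ahmadian and Swamy [1] observed that when no location holds more than $B$ clients, their reduction produces an uncapacitated instance. Such instances have a $1.488$-approximation [15], so Theorem 1 shows that reductions of this kind must lose a factor above $1.13$ unless P = NP. Incidence metrics with tight cluster sizes have also been used for capacitated sum of radii [19].

Our algorithm uses several known ideas. Leaders and radii come from Cohen-Addad *et al.* [5], and we find the leaders by distance sampling as in [9]. The random choice between a leader and a sampled facility is due to Anand and Lee [2]. Lemma 7 is a form of the fair contention resolution of Feige and Vondrák [8]. The additional work lies in preserving every cluster size during the rounding.

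## 2 A Covering Problem

A *cover instance* consists of a universe $U$ of size $n$, an indexed family of $m$ subsets, and an integer $\kappa\le m$. It comes with the promise that $\kappa$ of the sets cover $U$. We call a subfamily of $t$ sets *$\delta$-good* if it leaves at most $(e^{-t/\kappa}-\delta)n$ elements uncovered.

We use two published results.

- For every $\alpha>0$, set cover is NP-hard to approximate within $(1-\alpha)\ln n$ [6].
- Assume randomized Gap-ETH. For every $\alpha>0$ and every $f$, no algorithm running in time $f(\kappa)N^{o(\kappa)}$ finds, in every cover instance, $\kappa$ sets that cover $(1-1/e+\alpha)n$ elements [17, Corollary 2].

Part (a) of the next lemma is the iteration argument of [10].

**Lemma 1.** *Fix $\delta>0$.*

*(a) Unless P = NP, no polynomial-time algorithm finds a $\delta$-good family of at most $2\kappa$ sets in every cover instance.*

*(b) Under randomized Gap-ETH, no algorithm running in time $f(\kappa)N^{o(\kappa)}$ finds a $\delta$-good family of at most $\kappa$ sets in every cover instance.*

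*Proof.* (a) Given a set cover instance, guess its optimum $\kappa$ and apply the algorithm repeatedly to the uncovered elements. A round that selects $p\kappa$ sets, where $p\le2$, multiplies the number of uncovered elements by at most
$$e^{-p}-\delta\le e^{-p-\delta}\le e^{-(1+\delta/2)p}.$$
Some element is still uncovered before the last round. Hence at most $\kappa\bigl(2+\frac{\ln n}{1+\delta/2}\bigr)$ sets are selected, contradicting [6].

(b) Extend a good family of $t$ sets by $\kappa-t$ greedy choices. Each choice covers at least a $1/\kappa$ fraction of the remaining elements. The final uncovered fraction is at most $(e^{-t/\kappa}-\delta)e^{-(\kappa-t)/\kappa}\le(1-\delta)/e$, contradicting [17]. □

Our reductions need a cover whose parts have nearly equal sizes. Call a cover instance *$\eta$-balanced* if there are distinct members $S_1,\dots,S_\kappa$ of the family and a partition of $U$ into possibly empty parts $P_a\subseteq S_a$ with
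$$\sum_a\bigl(|P_a|-n/\kappa\bigr)_+\le\eta n. \tag{1}$$

**Lemma 2.** *Fix $\eta\in(0,1)$. There is a polynomial-time algorithm that finds an $(\eta^2/16)$-good family of at most $\kappa$ sets in every cover instance that is not $\eta$-balanced.*

*Proof.* If $\kappa<4/\eta$, find a cover by enumeration. Otherwise choose $t=\lfloor\eta\kappa/4\rfloor\ge\eta\kappa/8$ sets greedily.

Fix a cover and a corresponding partition, and let $\lambda=(1+\eta/2)n/\kappa$. Since (1) fails, $\sum_a(|P_a|-\lambda)_+>\eta n/2$. While at most $\eta n/2$ elements are covered, some part therefore has more than $\lambda$ uncovered elements. So the greedy sets cover at least $\min\{\eta n/2,t\lambda\}=t\lambda$ elements. The uncovered fraction is at most
$$1-\frac t\kappa-\frac{\eta t}{2\kappa}\le e^{-t/\kappa}-\frac{\eta^2}{16}.$$
□

## 3 The Lower Bounds

### 3.1 Constructing the Metric

Fix $\eta\in(0,1)$ and an $\eta$-balanced cover instance. Replacing every element by the same number of copies preserves balance and all covered fractions. We may thus assume that $B=n/\kappa$ is an integer, that $B\ge3m/\eta$, and that $B$ exceeds any prescribed constant. In particular,
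$$\kappa\le m\le\eta n,\qquad B-1\ge 2/\eta. \tag{2}$$

Create one location for each element and one for each set. Distinct elements are at distance 2, and so are distinct sets. An element $v$ and a set $S$ are at distance 1 if $v\in S$, and at distance 3 otherwise. This is a metric: a two-step path has length at least 2, and at least 3 if it joins an element to a set.

Keep at most $B$ elements in each part $P_a$, and use the excess to fill the smaller parts. By (1), this gives a map $\pi:U\to\{S_1,\dots,S_\kappa\}$ with
$$|\pi^{-1}(S_a)|=B\ \text{ for all }a,\qquad \sum_{v\in U}d(v,\pi(v))\le(1+2\eta)n. \tag{3}$$

### 3.2 Choosing Sets by Opening Facilities

Instance $I_{\rm open}$ has one client and one facility at every location, lower bound $B$, and $k=\kappa$. Thus $F=C$.

**Lemma 3.** *Instance $I_{\rm open}$ has $\mathrm{OPT}\le(1+4\eta)n$. If a $\beta$-covered solution opens $t$ set facilities, and these sets leave $un$ elements uncovered, then its cost is at least $(\beta t/\kappa+2u-3\eta)n$.*

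*Proof.* Open $S_1,\dots,S_\kappa$, connect the element clients by $\pi$, and connect the $m$ set clients to $S_1$. The first claim follows from (2) and (3).

For the second claim, let $x$ be the number of element clients connected to set facilities. Then $x\ge\beta Bt-m$. At most $(1-u)n$ of these clients pay 1, and the others pay 3. The remaining $n-x$ element clients pay 2 each, except for at most $\kappa$ whose own facility is open. The cost is therefore at least
$$3x-2(1-u)n+2(n-x-\kappa)=x+2un-2\kappa\ge\beta Bt+2un-3\eta n.$$
□

### 3.3 Choosing Sets by Closing Facilities

Instance $I_{\rm close}$ has one facility at every location, $B$ clients at every set, and $B-1$ clients at every element. Its lower bound is $B$ and its budget is $k=n+m$. It is $\beta$-aggregated once $B\ge1/(1-\beta)$.

This instance can arise in the algorithm of [11]. The opening costs in its first phase are at most $2\beta/(1-\beta)$ here, while closing a facility incurs connection cost at least $B-1$. For large $B$, an optimal first phase opens every facility and produces $I^2=I_{\rm close}$.

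**Lemma 4.** *Instance $I_{\rm close}$ has $\mathrm{OPT}\le(1+2\eta)n$. Suppose that a feasible solution of cost at most $2n$ closes $t$ set facilities, and that these sets leave $un$ elements uncovered. Then $t\le2\kappa$, and the cost is at least $(t/\kappa+2u-2\eta)n$.*

*Proof.* Close $S_1,\dots,S_\kappa$ and send one client from $\pi(v)$ to each element $v$. Leave all other clients in place. Every open facility then has exactly $B$ clients, and (3) bounds the cost.

Now consider the given solution. Every client at a closed facility pays at least 1. Hence $tB\le2n$, which gives $t\le2\kappa$. Likewise, at most $2n/(B-1)\le\eta n$ element facilities are closed. Let $Y$ consist of the elements that lie in no closed set and whose facilities are open. Then $|Y|\ge(u-\eta)n$.

Define a potential on the locations by
$$\phi=\begin{cases}2&\text{on }Y,\\ 0&\text{on the other elements},\\ 1&\text{on the open sets},\\ -1&\text{on the closed sets}.\end{cases}$$
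The potentials of two elements, or of two sets, differ by at most 2. Those of an element and a set differ by 1, unless the element is in $Y$ and the set is closed. In that case the difference and the distance are both 3. Thus $\phi$ is 1-Lipschitz. It is also nonnegative at every open facility, so
$$\sum_jd(j,\sigma(j))\ge\sum_j\phi(\sigma(j))-\sum_j\phi(j)\ge B\sum_{i\text{ open}}\phi(i)-\sum_j\phi(j).$$
On the right, each element of $Y$ contributes $2B-2(B-1)=2$, and each closed set contributes $B$. All other locations contribute zero. The cost is at least $tB+2|Y|$, as required. □

### 3.4 Completing the Reductions

*Proof of Theorems 1 and 2.* Assume $\epsilon<1$, and put $\eta=\epsilon/12$ and $\delta=\eta^2/16$. Given a cover instance, run the algorithm of Lemma 2. If it does not return a $\delta$-good family, then the instance is $\eta$-balanced and the constructions above apply. We use the inequality
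$$\beta p+2e^{-p}\ge h(\beta)\qquad(p\ge0), \tag{4}$$
which holds because the left side is minimized at $p=\ln(2/\beta)$.

For Theorem 2, run the assumed algorithm on $I_{\rm open}$. It opens $t\le\kappa$ sets. Since $h(\beta)<1.7$, Lemma 3 gives
$$\beta t/\kappa+2u\le(h(\beta)-\epsilon)(1+4\eta)+3\eta\le h(\beta)-2\eta.$$
By (4), $u\le e^{-t/\kappa}-\eta$, so the open sets are $\delta$-good. The reduction takes polynomial time and has $k=\kappa$. The two claims now follow from the two parts of Lemma 1.

For Theorem 1, run the assumed algorithm on $I_{\rm close}$. Its solution costs at most $(h(1)-\epsilon)(1+2\eta)n\le2n$. Lemma 4 gives $t\le2\kappa$ and
$$t/\kappa+2u\le(h(1)-\epsilon)(1+2\eta)+2\eta\le h(1)-2\eta.$$
By (4) with $\beta=1$, the closed sets are $\delta$-good. This contradicts Lemma 1(a). □

*Remark.* Delete the element facilities and the set clients from $I_{\rm open}$. The lower bound alone then allows at most $\kappa$ open facilities, and every solution costs at least $(1+2u)n$. The same argument gives hardness $1+2/e-\epsilon$ for lower-bounded facility location with zero opening costs and general $F$.

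## 4 The Matching Algorithm

In this section $C\subseteq F$, $n=|C|\ge k$, $0<\epsilon\le1/4$, and $p=\ln2$. The optimum is zero exactly when the clients occupy at most $k$ locations with at least $B$ clients each. This is easy to test, so we assume $\mathrm{OPT}>0$.

Fix an optimal solution with clusters $C_1,\dots,C_q$ and centers $o_1,\dots,o_q$. Write $n_a=|C_a|$, and $d_j=d(j,o_a)$ for $j\in C_a$. The algorithm tries every $q\le k$. We use the standard bound $(\log n)^s\le s^{O(s)}n$ when counting guesses.

### 4.1 Guessing Leaders and Radii

**Lemma 5.** *In FPT time, one can compute a random list of tuples $(\ell_a,r_a)_{a\le q}$ with $\ell_a\in F$ and $r_a>0$. With probability at least $1/2$, some tuple satisfies*
$$d(\ell_a,o_a)\le r_a\ \text{ for all }a,\qquad\sum_an_ar_a\le(1+4\epsilon)\mathrm{OPT}. \tag{5}$$

*Proof.* Compute a $c$-approximate solution $T$ of ordinary $k$-median, for a constant $c$ [13]. Then $W=\sum_jd(j,T)\le c\,\mathrm{OPT}$. Draw a facility as follows. With probability $1/2$, take a uniform member of $T$. Otherwise take client $j$ with probability $d(j,T)/W$, or any member of $T$ if $W=0$.

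Let $\mu_a$ be the average of $d_j$ over $C_a$, and put
$$\rho_a=(1+\epsilon)\mu_a+\frac{\epsilon\,\mathrm{OPT}}{kn_a}.$$
By Markov's inequality, $G_a=\{j\in C_a:d_j\le(1+\epsilon)\mu_a\}$ has at least $\epsilon n_a/2$ members. If some $j\in G_a$ has $d(j,T)\le\epsilon\,\mathrm{OPT}/(kn_a)$, then $T$ contains a point within $\rho_a$ of $o_a$. Otherwise $\sum_{j\in G_a}d(j,T)\ge\epsilon^2\mathrm{OPT}/(2k)$. In both cases, a draw lies within $\rho_a$ of $o_a$ with probability at least $\epsilon^2/(4ck)$. Among $\lceil(4ck/\epsilon^2)^q\rceil$ tuples of $q$ independent draws, one succeeds for all $a$ with probability at least $1/2$.

Next guess $\Delta=\max_jd_j$, which is one of the input distances. Every $\rho_a$ lies in $[\epsilon\Delta/(kn),2n\Delta]$. Let $r_a$ be $\rho_a$ rounded up to the form $(1+\epsilon)^s\epsilon\Delta/(kn)$ with $s$ an integer. There are $O(\epsilon^{-1}\log(n/\epsilon))$ choices for each radius, and we list all combinations. For the correct one, $\sum_an_ar_a\le(1+\epsilon)(1+2\epsilon)\mathrm{OPT}$, which implies (5). □

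Fix a tuple satisfying (5), numbered so that $r_1\le\dots\le r_q$. We call $\ell_a$ the *leader* of index $a$. Let $F_a=\{i\in F:d(i,\ell_a)\le r_a\}$, so that $o_a\in F_a$.

### 4.2 Grouping Clients into Types

A client $j$ is *close* to $a$ if $d(j,\ell_a)\le r_a/\epsilon$. If $j$ is close to some index, let $g$ be the smallest such index. The *type* of $j$ consists of $g$ and the integers
$$\left\lfloor\frac{d(j,\ell_b)}{\epsilon r_g}\right\rfloor,\qquad b=1,\dots,q.$$
A client close to no index has no type.

Clients with the same $g$ are within $2r_g/\epsilon$ of each other, so there are at most $K=q(2/\epsilon^2+2)^q$ types. We identify a type $\tau$ with its set of clients and write $g(\tau)$ for its index. With $D_{\tau a}=\max_{j\in\tau}d(j,\ell_a)$, we have
$$D_{\tau a}\le d(j,\ell_a)+\epsilon r_{g(\tau)}\qquad\text{for all }a\text{ and all }j\in\tau. \tag{6}$$

Count the clients of $C_a\cap\tau$ that are close to $a$. Let $m_{\tau a}$ be this count, rounded down to a member of $\{0\}\cup\{\lceil(1+\epsilon)^s\rceil:s=0,1,\dots\}$. The rounding loses at most an $\epsilon$ fraction. There are at most $qK$ such numbers, each with $O(\epsilon^{-1}\log n)$ possible values, so we can guess them all in FPT time. By the choice of $g(\tau)$,
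$$m_{\tau a}>0\ \Longrightarrow\ r_{g(\tau)}\le r_a. \tag{7}$$

### 4.3 Solving a Linear Program

We use nonnegative variables $y_{ai}$, $x_{aij}$, and $z_{aj}$ for $a\le q$, $i\in F_a$, and $j\in C$. We fix $x_{aij}=0$ if $j$ has no type. Variable $y_{ai}$ selects facility $i$ for index $a$. The $x$-variables assign the clients counted by the numbers $m_{\tau a}$, and the $z$-variables assign the rest. The constraints are
$$\begin{aligned}
&\sum_iy_{ai}=1,\qquad \sum_\tau m_{\tau a}+\sum_jz_{aj}\ge B&&\text{for all }a,\\
&x_{aij}\le y_{ai}&&\text{for all }a,i,j,\\
&\sum_{j\in\tau}x_{aij}=m_{\tau a}\,y_{ai}&&\text{for all }a,i,\tau,\\
&\sum_a\Bigl(z_{aj}+\sum_ix_{aij}\Bigr)=1&&\text{for all }j.
\end{aligned}$$
We minimize
$$V=\sum_{a,i,j}x_{aij}\left(\frac{d(j,i)+d(j,\ell_a)}2+\Bigl(p-\frac12\Bigr)r_a\right)+\sum_{a,j}z_{aj}\bigl(d(j,\ell_a)+r_a\bigr).$$

**Lemma 6.** *For the correct guesses, the program has a solution with $V\le(1+p+11\epsilon)\mathrm{OPT}$.*

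*Proof.* Form $R_a\subseteq C_a$ by taking, from each type $\tau$, exactly $m_{\tau a}$ clients close to $a$. Set $y_{ao_a}=1$, set $x_{ao_aj}=1$ for $j\in R_a$, and set $z_{aj}=1$ for $j\in C_a\setminus R_a$. All other variables are zero. This solution is feasible.

For $j\in C_a$ we have $d(j,\ell_a)\le d_j+r_a$. So a client of $R_a$ contributes at most $d_j+pr_a$ to $V$, and any other client of $C_a$ contributes at most $d_j+2r_a$.

At most $\epsilon n_a$ clients of $C_a\setminus R_a$ are close to $a$. Each of the others has $d_j>(1/\epsilon-1)r_a$, and hence $r_a\le2\epsilon d_j$. By (5), $\sum_ar_a|C_a\setminus R_a|\le4\epsilon\,\mathrm{OPT}$. Therefore
$$V\le\bigl(1+p(1+4\epsilon)+8\epsilon\bigr)\mathrm{OPT}\le(1+p+11\epsilon)\mathrm{OPT}.$$
□

### 4.4 Rounding Without Changing Cluster Sizes

Take an optimal solution of the program and treat the indices independently. With probability $py_{ai}$, index $a$ *selects* $i$ and opens it, and we call $a$ *active*. With the remaining probability $1-p$, it is inactive and opens $\ell_a$.

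Put $u_{aj}=x_{aij}/y_{ai}$ if $a$ selects $i$, and $u_{aj}=0$ if $a$ is inactive. This is the share of client $j$ that $a$ would like to receive. The next lemma resolves the conflicts between indices.

**Lemma 7.** *There are numbers $w_{aj}\in[0,u_{aj}]$, depending on the selections, such that $\sum_aw_{aj}\le1$ for every $j$ and*
$$\mathbb E\bigl[w_{aj}\mathbf 1\{a\text{ selects }i\}\bigr]=x_{aij}/2.$$

*Proof.* Fix $j$ and write $x_a=\sum_ix_{aij}$. Given the selections, let each index $a$ independently request $j$ with probability $u_{aj}$. A requesting index draws an independent time with density $e^{-px_a\theta}$ on $\theta\in[0,1]$, and with the remaining mass at $\infty$. An index that makes no request has time $\infty$.

Unconditionally, the times are independent. Index $a$ makes a request with probability $px_a$, so its time exceeds $\theta\in[0,1]$ with probability $e^{-px_a\theta}$. Add a dummy index with an independent exponential time of rate $p(1-\sum_ax_a)\ge0$. An index *wins* if its time is at most 1 and is the smallest. Then
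$$\Pr[a\text{ selects }i\text{ and wins}]=\int_0^1px_{aij}\,e^{-px_a\theta}\,e^{-p(1-x_a)\theta}\,d\theta=x_{aij}(1-e^{-p})=\frac{x_{aij}}2.$$
Let $w_{aj}$ be the probability that $a$ wins, given the selections. Winning requires a request, and at most one index wins, so the stated bounds hold. □

**Lemma 8.** *For every outcome of the selections, there is a fractional assignment of the clients that gives every index load at least $B$. For the correct guesses, its expected cost is at most $V+2\epsilon\,\mathrm{OPT}$.*

*Proof.* Assign the clients without a type according to $z$. From a type $\tau$, index $a$ will receive exactly
$$m_{\tau a}+\sum_{j\in\tau}z_{aj}$$
units. By the constraints, these targets sum to $|\tau|$, and they give every index total load at least $B$.

Put $w_j=\sum_aw_{aj}$. First assign $w_{aj}+(1-w_j)z_{aj}$ units of each $j\in\tau$ to $a$. This uses at most one unit of $j$. Index $a$ now falls short of its target by $s_{\tau a}+s'_{\tau a}$, where
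$$s_{\tau a}=m_{\tau a}-\sum_{j\in\tau}w_{aj},\qquad s'_{\tau a}=\sum_{j\in\tau}w_jz_{aj}.$$
Both terms are nonnegative, since $\sum_{j\in\tau}w_{aj}\le\sum_{j\in\tau}u_{aj}\le m_{\tau a}$. The total shortfall equals the unassigned mass of $\tau$, so we fill the shortfalls with that mass in any way. A unit sent to $a$ costs at most $D_{\tau a}$, plus $r_a$ if $a$ is active.

We bound the expected cost in three parts. Let $M=\sum_{\tau,a}m_{\tau a}r_a$, which is at most $2\,\mathrm{OPT}$ by (5).

*The shares $w_{aj}$.* By Lemma 7, their expected cost is $\frac12\sum_{a,i,j}x_{aij}d(j,i)$.

*The shortfalls $s_{\tau a}$.* Lemma 7 gives $\mathbb E\sum_{j\in\tau}w_{aj}=m_{\tau a}/2$, and $w_{aj}=0$ when $a$ is inactive. Hence
$$\mathbb E[s_{\tau a}]=\frac{m_{\tau a}}2,\qquad\mathbb E\bigl[s_{\tau a}\mathbf 1\{a\text{ active}\}\bigr]=\Bigl(p-\frac12\Bigr)m_{\tau a}.$$
We have $m_{\tau a}=\sum_i\sum_{j\in\tau}x_{aij}$. By (6) and (7), the expected cost of filling these shortfalls is therefore at most
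$$\sum_{a,i,j}x_{aij}\left(\frac{d(j,\ell_a)}2+\Bigl(p-\frac12\Bigr)r_a\right)+\frac\epsilon2M.$$

*The retained $z$-shares and the shortfalls $s'_{\tau a}$.* By (6), these together cost at most
$$\sum_{a,j}z_{aj}\bigl(d(j,\ell_a)+r_a\bigr)+\epsilon\sum_\tau r_{g(\tau)}\sum_{j\in\tau}w_j.$$
This bound includes the clients without a type. By Lemma 7 and (7), its last term has expectation at most $\epsilon M/2$.

The three parts sum to at most $V+\epsilon M$. □

### 4.5 Completing the Algorithm

*Proof of Theorem 3.* For every guess whose program is feasible, solve the program and open facilities as in Sect. 4.4. Then compute a cheapest assignment that gives each index at least $B$ clients. This is a minimum-cost flow problem with integral bounds, so it has an integral optimum that costs no more than the assignment of Lemma 8. If several indices opened the same facility, merge their clusters. Every solution obtained is feasible, and we keep the cheapest.

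With probability at least $1/2$, the list of Lemma 5 contains a tuple satisfying (5). For that tuple and the correct counts, Lemmas 6 and 8 bound the expected cost by $(1+\ln2+13\epsilon)\mathrm{OPT}$. By Markov's inequality, the cost is at most $1+\epsilon$ times this bound with probability at least $\epsilon/2$. Repeating the whole algorithm $O(1/\epsilon)$ times raises the success probability to $2/3$.

There are $f(k,\epsilon)N^{O(1)}$ guesses, where $f$ is doubly exponential in $k$, and each takes polynomial time. Rescaling $\epsilon$ proves the theorem. □
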